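# Violation in the Bounds is Necessary for Lower and Upper Bounded Facility Location with a Delivery Radius, assuming Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online marketplace wants each store to receive enough orders to be profitable and few enough to serve them well. It usually also promises that no order travels too far. Grover, Gupta and Dabas approximate the total cost under lower and upper bounds on store loads, at the price of violating the upper bounds. We ask whether a violation is ever unavoidable.

With a delivery radius and non-uniform bounds it is, assuming the Small-Set Expansion Hypothesis and NP ⊄ BPP. When there are a constant number of store types, we approximate both the cost and the radius within constant factors, violating both bounds by constant factors. Under the two assumptions, no constant factors are achievable without violation, even for three store types in ℝ³ with no opening costs. The same hardness holds for the sum of $z$-th powers of distances, for every $z>1$. For total distance alone, we show unconditionally that avoiding violation for *nearly* uniform bounds is at least as hard as approximating capacitated $k$-median.

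## 1 Introduction

In the lower and upper bounded facility location problem (LBUBFL), we are given clients $\mathcal C$ and facilities $\mathcal F$ in a metric $c$. Facility $i$ has an opening cost $f_i$ and integer bounds $\mathcal L_i\le\mathcal U_i$. A solution opens some facilities and assigns every client $j$ to an open facility $\sigma(j)$. It is *feasible* if every open facility $i$ serves between $\mathcal L_i$ and $\mathcal U_i$ clients. Its cost is the total opening cost plus $\sum_j c(j,\sigma(j))$. Clients are listed one by one, and points may be co-located. The *type* of $i$ is the pair $(\mathcal L_i,\mathcal U_i)$.

Grover, Gupta and Dabas [10] motivate the problem by e-commerce. For uniform bounds they give a constant factor approximation that respects the lower bounds and exceeds the upper bounds by a factor of $5/2$. Their analysis controls the total distance that clients are moved. A marketplace with a delivery promise must also control the largest distance, so we add a fourth criterion to their three.

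**Definition 1.1.** Given a *delivery radius* $r$, let $OPT_r$ be the least cost of a feasible solution in which no client travels more than $r$. An $(\alpha,\beta,\gamma,\rho)$-approximation is a solution in which every open facility $i$ has load in $[\alpha\mathcal L_i,\beta\,\mathcal U_i]$, the cost is at most $\gamma\,OPT_r$, and no client travels more than $\rho r$. Nothing is required if no feasible solution has radius at most $r$.

Does allowing $\alpha<1<\beta$ make constant $\gamma$ and $\rho$ possible where they would otherwise be impossible? The next two theorems give a conditional yes.

**Theorem 1.2.** For instances with at most $t$ types, a $\big(\frac1{40t},\,4t,\,O(t),\,11\big)$-approximation can be computed in polynomial time.

For a symmetric doubly stochastic matrix $A$ indexed by a set $V$, and $S\subseteq V$, let $\mathrm{stay}(S)=\frac1{|S|}\sum_{u,w\in S}A_{uw}$.

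**Hypothesis 1.3.** There is a constant $a\in(0,1]$ such that the following is NP-hard for every $s>0$. Given $A$ and an integer $2\le q\le|V|$, distinguish between two cases:

- (i) some set $S$ of size $q$ has $\mathrm{stay}(S)\ge a$;
- (ii) every set $S$ of size $q$ has $\mathrm{stay}(S)\le s$.

The Small-Set Expansion Hypothesis [16] asserts this with $1-s$ in place of $a$. It therefore implies Hypothesis 1.3 with $a=1/2$.

Call an instance *simple* if its points lie in $\mathbb Z^3$ with Euclidean distance, its opening costs are zero, and it has three types, each with $\mathcal L_i=\mathcal U_i$. We call this common value the *size* of the facility.

**Theorem 1.4.** Assume Hypothesis 1.3 and NP ⊄ BPP. Even on simple instances, no randomized polynomial time algorithm does either of the following:

1. compute a $(1,1,\gamma,\rho)$-approximation, for any constants $\gamma,\rho$;
2. compute a feasible solution that minimizes $\sum_j c(j,\sigma(j))^z$ within a constant factor, for any fixed $z>1$.

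The proof uses the fact that exact bounds can count the open facilities. This also has an unconditional consequence for the original objective, with no radius. In *$k$-facility location with load costs*, facility $i$ costs $g_i(\ell)\in[0,\infty]$ when it serves $\ell\ge1$ clients, and at most $k$ facilities may be used. This includes LBUBFL with arbitrary bounds, and $k$-median with non-uniform hard capacities.

**Theorem 1.5.** Fix $\gamma\ge1$ and $\epsilon\in(0,1)$. Suppose that LBUBFL has a polynomial time $\gamma$-approximation without violation on instances with $\mathcal L_i=\mathcal U_i$ for all $i$ and $\max_i\mathcal U_i\le(1+\epsilon)\min_i\mathcal L_i$. Then $k$-facility location with load costs has a polynomial time $(\gamma+\epsilon)$-approximation.

### 1.1 Related Work

With bounds on one side only, constant factors without violation are known for capacities [4] and for lower bounds [13, 19]. For bounds on both sides, Friggstad et al. [9] treat uniform upper bounds and violate both bounds. Gupta, Grover and Dabas [11] improve on [10]: when one of the bounds is uniform, they violate only the upper bound, by a factor of 2.

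For the largest distance alone, Ding et al. [8] and Rösner and Schmidt [17] obtain constant factors without violation when the lower bound is uniform. For $k$-median with no load bounds, Alamdari and Shmoys [1] approximate the total and the largest distance together. For uniform capacities, Cohen-Addad [5] gives quasi-polynomial approximation schemes for $k$-median and $k$-means in doubling metrics. For capacitated $k$-median in general metrics, a constant factor is known with $1+\epsilon$ violation [7]. We know of no published constant factor for it without violation, and of no published super-constant lower bound for any of the problems above.

We borrow several techniques.

- Theorem 1.2 uses filtering [18] and the sparse and dense clusters of [10].
- Randomly thinning a hard instance to remove short detours goes back to hardness results for undirected routing, such as that of Andrews and Zhang [2].
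- Chains of points acting as wires are standard in geometric hardness proofs [6, 14].
- Storing counters in separate digits is the device of the classical subset sum reduction [12].

### 1.2 High Level Idea

We work in the following steps.

1. We prove Theorem 1.2 by rounding the natural LP one type at a time. A facility left with too few clients borrows some, and we bound how often a client is borrowed.
2. From $(A,q)$ we sample a bipartite graph $H$. In case (i), $H$ has a large $D$-regular subgraph. In case (ii), every subgraph of comparable size is close to a forest.
3. We draw $H$ in ℝ³, with each edge a thin chain of stores. One unit of flow crosses a chain if its clients shift by one step. More flow needs longer steps.
4. We choose the three sizes so that every feasible solution closes exactly $K$ large stores on the left and opens exactly $K$ on the right. Each of these emits or absorbs about $D$ units.
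5. A regular subgraph spreads this flow evenly. A near-forest must concentrate it, which forces long steps.
6. We reuse the counting of Step 4 to prove Theorem 1.5.

The main work is in Steps 2 and 4.

### 1.3 Organisation of the Paper

Section 2 proves Theorem 1.2. Section 3 constructs $H$, and Section 4 turns it into an instance $I$ of LBUBFL. Section 5 converts a solution to $I$ into a flow in $H$ and proves Theorem 1.4. Section 6 proves Theorem 1.5.

## 2 Computing a Solution with Constant Violation

Let $(x,y)$ be an optimal solution to the following LP. Its value is at most $OPT_r$.

$$\min\ \sum_i f_iy_i+\sum_{i,j}c(i,j)x_{ij}$$
$$\text{subject to}\quad \sum_i x_{ij}=1,\qquad 0\le x_{ij}\le y_i\le1,\qquad \mathcal L_iy_i\le\sum_jx_{ij}\le\mathcal U_iy_i,\qquad x_{ij}=0\text{ if }c(i,j)>r.$$

Discard the facilities with $y_i=0$. Let $\hat C_j=\sum_ic(i,j)x_{ij}$ and $R_j=\min\{r,2\hat C_j\}$. At least half of client $j$ is served within distance $R_j$. So some type serves at least $\frac1{2t}$ of $j$ within that distance; call one such type the type of $j$. Let $\mathcal N_j$ be the set of facilities of this type within $R_j$ of $j$. Rescale the values $x_{ij}$, $i\in\mathcal N_j$, to values $x'_{ij}\le2t\,x_{ij}$ that sum to 1, and set $x'_{ij}=0$ elsewhere.

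Fix a type $(\mathcal L,\mathcal U)$ and scan its clients by non-decreasing $R_j$. A client $j$ becomes a *center* unless an earlier center lies within $4R_j$ of it. Distinct centers $u,u'$ then satisfy $c(u,u')>4\max\{R_u,R_{u'}\}$. Put each facility of this type in the *cluster* of its nearest center. Note that $\mathcal N_u$ lies in the cluster of $u$.

**Lemma 2.1.** If $i\in\mathcal N_j$ is in the cluster of $u$, then $c(i,u)\le5R_j$, $c(j,u)\le6R_j$ and $R_u\le\frac52R_j$.

*Proof.* Some center $u'$, possibly $j$ itself, has $c(j,u')\le4R_j$ and $R_{u'}\le R_j$. Thus $c(i,u)\le c(i,u')\le5R_j$, and so $c(j,u)\le6R_j$. If $u\ne u'$, then $4R_u<c(u,u')\le10R_j$. ∎

Let $\lambda_i=\sum_jx'_{ij}$, so that $\lambda_i\le2t\,\mathcal Uy_i$. The *demand* of a cluster is the sum of $\lambda_i$ over its facilities. A cluster is *dense* if its demand is at least $2t\,\mathcal U$, and *sparse* otherwise. We first define a *main assignment*, which sends the demand of each cluster to facilities opened in that cluster.

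**Dense clusters.** Let $\zeta_i=\lambda_i/(2t\,\mathcal U)\le y_i$. Among the facilities of the cluster with $\zeta_i>0$, open the $\lfloor\sum_i\zeta_i\rfloor$ with the smallest values of $f_i+2t\,\mathcal U\,c(i,u)$. Split the demand equally among them, so that each gets between $2t\,\mathcal U$ and $4t\,\mathcal U$. Opening them and sending the demand to them from $u$ costs at most
$$2\sum_i\zeta_i\big(f_i+2t\,\mathcal U\,c(i,u)\big)\le2\sum_i\big(f_iy_i+\lambda_ic(i,u)\big).$$
By Lemma 2.1, no client travels more than $11r$.

**Sparse clusters.** We open one facility $i^*\in\mathcal N_u$ and send all the demand to it. By Lemma 2.1, client $j$ travels at most $9R_j$. The next lemma chooses $i^*$ and finds clients for it to borrow.

**Lemma 2.2.** For every sparse cluster $u$, there are a facility $i^*\in\mathcal N_u$ and weights $w^u_j\ge0$ with $\sum_jw_j^u=\mathcal L/2$, supported within $3r$ of $i^*$, such that
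$$f_{i^*}+\sum_jw^u_j\,c(i^*,j)\le12t\sum_{i\in\mathcal N_u}\Big(f_iy_i+\sum_jc(i,j)x_{ij}\Big).$$
Moreover, each client has total weight at most $5t$ over all clusters of all types.

*Proof.* Call $i\in\mathcal N_u$ *tight* if the clients within $R_u$ of $i$ contribute at least $\mathcal Ly_i/2$ to $\sum_jx_{ij}$. Otherwise call it *loose*; then the other clients contribute at least $\mathcal Ly_i/2$. Since $\sum_{i\in\mathcal N_u}y_i\ge\frac1{2t}$, one of the two kinds has total $y$-value at least $\frac1{4t}$.

Suppose it is the tight kind. Choose the tight $i^*$ that minimizes $f_i+\sum_jc(i,j)x_{ij}/y_i$. Put $w_j^u=x_{i^*j}/y_{i^*}\le1$ for the clients within $R_u$ of $i^*$. The cost bound follows by averaging. These clients lie within $2R_u$ of $u$, and such balls are disjoint for centers of one type. So this case gives each client total weight at most $t$.

Otherwise, choose the loose $i^*$ with the least opening cost. Put $w^u_j=4t\sum x_{ij}$, where the sum is over loose $i\in\mathcal N_u$ with $c(i,j)>R_u$. For each such $i$ we have $c(i^*,j)\le c(i,j)+2R_u\le3c(i,j)$. This gives the distance bound and, with averaging for $f_{i^*}$, the cost bound. The sets $\mathcal N_u$ are disjoint, so this case gives each client total weight at most $4t$.

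In both cases the weights sum to at least $\mathcal L/2$, and we scale them down. ∎

*Proof of Theorem 1.2.* Client $j$ sends a fraction $w_j^u/(10t)$ to the facility opened in each sparse cluster $u$. These fractions total at most $1/2$. The rest of $j$ follows the main assignment, scaled proportionally.

Every open facility now has load in $[\mathcal L_i/(20t),\,4t\,\mathcal U_i]$, and no client travels more than $11r$. By Lemmas 2.1 and 2.2 and $R_j\le2\hat C_j$, the cost is $O(t)$ times the LP value.

A minimum cost flow on the same pairs gives an integral assignment of no greater cost, with loads in $[\lfloor\mathcal L_i/(20t)\rfloor,\,4t\,\mathcal U_i]$. Close the empty facilities. Every remaining load is at least $\mathcal L_i/(40t)$. ∎

## 3 Computing the Graph $H$

The *cycle rank* of a graph is the number of its edges outside a spanning forest. Fix integers $D,T\ge2$. For a bipartite graph $H$ and an integer $K\ge1$, call the pair $(H,K)$:

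- *rich* if $H$ has a $D$-regular subgraph with $K$ vertices on each side;
- *poor* if every subgraph of $H$ with at most $TK$ edges has cycle rank at most $K$.

**Lemma 3.1.** For all $a,D,T$ there are $s,\theta>0$ and a randomized polynomial time algorithm with the following property. Given $(A,q)$, it outputs a connected bipartite graph $H$ with $n\ge2$ vertices on each side, and an integer $\kappa\le n$. With probability at least $9/10$:

- in case (i), $(H,K)$ is rich for some integer $K\in[\theta\kappa,\kappa]$;
- in case (ii), $(H,K)$ is poor for every integer $K\in[\theta\kappa,\kappa]$.

We use a theorem of Pyber, Rödl and Szemerédi [15], also stated as Theorem 3.8 in [3]. *For every $D$ there is a constant $C_D$ such that every graph with maximum degree $d\ge2$ and average degree at least $C_D\log d$ contains a $D$-regular subgraph.*

**Construction.** Choose an integer $\Delta\ge360$ with $a\Delta/8\ge\max\{2,\,C_D\log\Delta^2\}$. Put $\theta=a/(16\Delta)$. Choose $s>0$ so small that
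$$b:=9eT^2\Delta s/\theta\le1\qquad\text{and}\qquad b^{\theta}(24\Delta)^T\le1/10. \tag{1}$$
Let $v=|V|$, $g=\lceil\log_2v\rceil$, $m=\lceil v\Delta^g/a\rceil$, $n=vm$ and $\kappa=qm$. These are polynomial in $v$.

Each side of the graph consists of $m$ copies of every element of $V$.

1. Join each left copy of $u$ to each right copy of $w$ independently with probability $\Delta A_{uw}/m$. Call this graph $H_0$. Every vertex has expected degree $\Delta$.
2. Delete every edge that lies on a cycle of length at most $g$. Call the result $H_1$.
3. While the graph is disconnected, add a left-right edge between two different components. Call the result $H$.

Step 3 creates no cycles. Hence the added edges do not affect the cycle rank of any subgraph.

*Proof of Lemma 3.1 in case (i).* Let $S$ be the given set. Let $Z$ be the number of edges of $H_0$ between the $\kappa$ left copies and the $\kappa$ right copies of $S$. Its mean $\mu$ is at least $a\Delta\kappa\ge\Delta$. We bound three bad events.

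- By Chebyshev's inequality, $Z<\mu/2$ has probability at most $4/\mu\le4/\Delta$.
- Given that an edge is present, each endpoint has degree above $\Delta^2$ with probability at most $1/\Delta$. So the probability that more than $\mu/8$ of the $Z$ edges have such an endpoint is at most $16/\Delta$.
- The expected number of edges on cycles of length at most $g$ is at most $\sum_{j\le g}\Delta^j\,\mathrm{tr}(A^j)\le2v\Delta^g\le2\mu/\Delta$. So the probability that Step 2 deletes more than $\mu/8$ edges is at most $16/\Delta$.

With probability at least $1-36/\Delta\ge9/10$, none of these occurs. Then $H_1$ has a subgraph on the $2\kappa$ copies of $S$ with at least $a\Delta\kappa/4$ edges and maximum degree at most $\Delta^2$.

Repeatedly find a $D$-regular subgraph in it and remove that subgraph's vertices. While fewer than $a\kappa/(8\Delta)$ vertices have been removed, at least $a\Delta\kappa/8$ edges remain. The average degree is then at least $a\Delta/8$, so the cited theorem lets us continue.

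The union of the removed subgraphs is $D$-regular and bipartite. It therefore has the same number $K$ of vertices on each side, and $\theta\kappa\le K\le\kappa$. ∎

*Proof of Lemma 3.1 in case (ii).* Put $\tau=T\kappa$. It suffices to show that, with probability at least $9/10$, no subgraph of $H_1$ has at most $\tau$ edges and cycle rank above $\theta\kappa$.

Suppose such a subgraph exists, and discard its acyclic components. Each remaining component has more than $g$ vertices, and at least as many edges as vertices. Hence $H_0$ contains a forest with at most $\tau$ vertices and at most $\tau/g$ components, together with $h=\lceil\theta\kappa\rceil$ further edges inside the forest's vertex set. We bound the probability of this event.

*Counting forests.* Describe a forest by its set of roots, its shape as an ordered forest, and an embedding of that shape. The number of root sets is at most
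$$\sum_{j\le\tau/g}\binom{2n}{j}\le v^{\tau/g}(1+1/v)^{2n}\le2^\tau e^{2m}\le6^\tau,$$
where we used $2m\le\tau$. There are at most $4^\tau$ shapes. For given roots and shape, the expected number of embeddings in $H_0$ is at most $\Delta^\tau$, since each non-root vertex contributes a factor of at most $\Delta$. So the expected number of these forests is at most $(24\Delta)^\tau$.

*Counting further edges.* Fix a forest with vertex set $W$. Let $p_u$ and $p'_u$ be the fractions of the left and right copies of $u$ that lie in $W$. The entries of each of $p,p'$ sum to at most $\tau/m=Tq$.

Since $q/3\le\lfloor q/2\rfloor$, both $p/(3T)$ and $p'/(3T)$ are convex combinations of indicator vectors of sets of size at most $\lfloor q/2\rfloor$. Any two such sets $P,P'$ lie in a common set of size $q$. By (ii), $\mathbf 1_P^{\top}A\mathbf 1_{P'}\le sq$. Thus the expected number of further edges inside $W$ is at most
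$$\lambda:=\Delta m\,p^{\top}Ap'\le9T^2\Delta s\kappa.$$
These edges are independent of one another and of the forest's edges. So at least $h$ of them are present with probability at most $\lambda^h/h!\le(e\lambda/h)^h\le b^{\theta\kappa}$.

By (1), the total probability is at most $\big(b^\theta(24\Delta)^T\big)^\kappa\le1/10$. ∎

## 4 Instance $I$ of LBUBFL

Fix a real $z>1$ and an integer $\Gamma\ge1$. Let $H$ be a connected bipartite graph with each side indexed by $\{1,\dots,n\}$, where $n\ge2$. Let $1\le K\le n$. Put
$$B=4n^4,\qquad \Lambda=(5\Gamma DBn^2)^{\lceil1/(z-1)\rceil},\qquad N=\Lambda n,\qquad \Phi=4KDBN.$$
These numbers are polynomial in $n$, and
$$\Lambda^z>4\Gamma DBn^2\Lambda\ge\Gamma\Phi. \tag{2}$$

The *sites* of $I$ are the integer points of the following segments.

- *Left bus $i$:* the points $(0,\Lambda i,\xi)$ with $\Lambda\le\xi\le\Lambda n$.
- *Right bus $j$:* the points $(N,\xi,\Lambda j)$ with $\Lambda\le\xi\le\Lambda n$.
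- *Wire $ij$,* for each edge $ij$ of $H$: the points $(\xi,\Lambda i,\Lambda j)$ with $1\le\xi\le N-1$.

The site with $\xi=\Lambda$ is the *hub* of its bus. There are at most $2n^2N$ sites. Since $H$ is connected, any two sites are joined by a path of unit steps through sites.

Facilities and clients are placed as follows.

| Facility | Where | Size | Co-located clients per facility |
|---|---|---|---|
| *small* | 2 at each wire site, $D+1$ at each bus site | $B$ | $B$ |
| *source* | one at each left hub | $DB+1$ | $DB+1$ |
| *sink* | one at each right hub | $DB+n+1$ | $0$ |

Finally, place $Kn$ *extra* clients at the hub of left bus 1. The instance $I$ is simple and has polynomial size.

**Lemma 4.1.** A set of facilities is the open set of a feasible solution if and only if it contains all small facilities, all but $K$ of the sources, and exactly $K$ sinks.

*Proof.* A set is feasible exactly when its sizes sum to $|\mathcal C|$. Suppose it omits $n_1$ small facilities and $n_2$ sources, and contains $n_3$ sinks. The condition is
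$$n_3(DB+n+1)=n_1B+n_2(DB+1)+Kn.$$
It implies that $B$ divides $n_3(n+1)-n_2-Kn$. This number has absolute value at most $n(n+1)<B$, so it is zero. Equivalently, $(n_3-K)(n+1)=n_2-K$.

Since $|n_2-K|\le n$, we get $n_2=n_3=K$, and then $n_1=0$. Conversely, these values satisfy the condition. ∎

So in any feasible solution, each of the $K$ closed sources leaves a surplus of $DB+1$ clients at its hub. The extra clients are also surplus. Each of the $K$ open sinks has a deficit of $DB+n+1$.

**Lemma 4.2.** If $(H,K)$ is rich, then $I$ has a feasible solution in which at most $\Phi$ clients travel distance 1 and all others travel distance 0.

*Proof.* Close the sources and open the sinks at the vertices of the regular subgraph.

For each of its $KD$ edges $ij$, route $B$ units from the hub of left bus $i$, through wire $ij$, to the hub of right bus $j$. Each unit takes at most $3N$ steps.

This leaves a surplus of $K(n+1)\le2n^2$ units in total, and a deficit of $n+1$ at each open sink. Route these units along arbitrary simple paths of unit steps. Together they take at most $2n^2\cdot2n^2N=BN$ steps.

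At most $B+2n^2\le2B$ units leave any wire site, and at most $DB+2n^2\le(D+1)B$ leave any bus site. So we can realize each step by assigning a distinct client of the starting site to the next site. All other clients stay where they are. By flow conservation, each site is assigned exactly the total size of its open facilities.

The number of clients that move is at most $3KDBN+BN\le\Phi$. ∎

## 5 A Flow in $H$ from a Solution to $I$

A *$K$-flow* is a real flow on $H$, with either direction allowed on each edge, that satisfies the following. Exactly $K$ left vertices have net outflow $D$, exactly $K$ right vertices have net inflow $D$, and flow is conserved at all other vertices. From now on, $T=\lceil D^z\rceil$.

**Lemma 5.1.** If $(H,K)$ is poor, then every integral $K$-flow $h$ has $\sum_e|h_e|^z\ge5^{1-z}D^zK$.

*Proof.* Let $F$ be the graph formed by the edges with $h_e\ne0$. If $F$ has more than $TK$ edges, the bound is immediate. Otherwise $F$ has cycle rank at most $K$, so
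$$\sum_{u\in V(F)}(\deg_Fu-2)=2|E(F)|-2|V(F)|\le2K.$$
A vertex of $F$ at which flow is conserved has degree at least 2. The $K$ absorbing vertices have degree at least 1. Hence the $K$ emitting vertices have total degree at most $5K$.

The edges at the emitting vertices carry total absolute flow at least $KD$. By convexity, they contribute at least $(KD)^z/(5K)^{z-1}$ to the sum. ∎

**Lemma 5.2.** If $I$ has a feasible solution with $\sum_jc(j,\sigma(j))^z\le\Gamma\Phi$, then $H$ has an integral $K$-flow $h$ with $\sum_e|h_e|^z\le5\cdot16^z\,\Gamma KD$.

*Proof.* By (2), no client travels distance $\Lambda$ or more. Two distinct wires are at least $\Lambda$ apart. So are two distinct buses, and so are a wire and a bus not incident with it. Hence every client stays within one bus, stays within one wire, or moves between a wire and an incident bus.

*Flow on a wire.* For a wire $e$, let $\mathcal C_e$ be the set of clients that are located on $e$ or served on $e$. These sets are disjoint, and $|\mathcal C_e|\le4BN$. Let $Cost_e$ be the contribution of $\mathcal C_e$ to the sum of $z$-th powers.

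For $1\le\xi\le N$, consider the net number of clients of $\mathcal C_e$ that cross from first coordinate at most $\xi-1$ to first coordinate at least $\xi$. By Lemma 4.1, each wire site has $2B$ clients and serves $2B$ clients. So this net number does not depend on $\xi$; call it $\phi_e$.

The clients of $\mathcal C_e$ therefore travel a total distance of at least $N|\phi_e|$. Put $\omega_e=|\phi_e|/B$. Nonzero distances are at least 1, which gives $Cost_e\ge N|\phi_e|$. Convexity gives $Cost_e\ge(N|\phi_e|)^z/(4BN)^{z-1}$. Together,
$$Cost_e\ge BN\max\{\omega_e,\ 4^{1-z}\omega_e^z\}. \tag{3}$$

*Removing the small surpluses.* The flow $\phi$ on $H$ has the surpluses and deficits listed after Lemma 4.1. Take any routing in $H$ of the $K(n+1)\le2n^2$ units consisting of one per closed source and the $Kn$ extra clients, delivering $n+1$ to each open sink along simple paths. Subtract it from $\phi$ and divide by $B$. The result is a $K$-flow $\tilde h$ with
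$$|\tilde h_e|\le\omega_e+\frac1{2n^2}.$$

*Rounding.* Let $\psi$ be the piecewise linear function that equals $|\xi|^z$ at the integers. It is convex. We compare $\psi(\tilde h_e)$ with (3).

- If $|\tilde h_e|\le1$, then $\psi(\tilde h_e)=|\tilde h_e|\le\omega_e+\frac1{2n^2}$.
- Otherwise $\omega_e\ge|\tilde h_e|/2$, so $\psi(\tilde h_e)\le(2|\tilde h_e|)^z\le(4\omega_e)^z$.

In both cases, $\psi(\tilde h_e)\le16^z\,Cost_e/(BN)+\frac1{2n^2}$. Summing over the at most $n^2$ edges,
$$\sum_e\psi(\tilde h_e)\le16^z\,\frac{\Gamma\Phi}{BN}+\frac12\le5\cdot16^z\,\Gamma KD.$$
A minimum cost flow problem with integer supplies, and with convex piecewise linear costs that have integer breakpoints, has an integral optimum. That optimum is the required flow. ∎

*Proof of Theorem 1.4.* Given $z$ and $\Gamma$, choose $D$ with $D^{z-1}>80^z\Gamma$. If $(H,K)$ is poor, Lemmas 5.1 and 5.2 show that every feasible solution to $I$ has
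$$\sum_jc(j,\sigma(j))^z>\Gamma\Phi. \tag{4}$$

For part 1, take $z=2$, an integer $\Gamma\ge\gamma\rho$, and radius $r=1$. If $(H,K)$ is rich, then $OPT_1\le\Phi$ by Lemma 4.2. A $(1,1,\gamma,\rho)$-approximation is then feasible and has $\sum_jc(j,\sigma(j))^2\le\rho\cdot\gamma\Phi\le\Gamma\Phi$. By (4), no such solution exists when $(H,K)$ is poor.

For part 2, suppose there is a $\gamma$-approximation, and take an integer $\Gamma\ge2\gamma$. If $(H,K)$ is rich, the algorithm returns a feasible solution of value at most $\Gamma\Phi/2$. Again (4) excludes this when $(H,K)$ is poor.

In either part, apply Lemma 3.1 to $(A,q)$. Run the assumed algorithm on the instance for every integer $K\in[\theta\kappa,\kappa]$, repeating it to reduce its error probability. Accept if some run returns a feasible solution with the stated value. This distinguishes case (i) from case (ii) in randomized polynomial time. By Hypothesis 1.3, NP ⊆ BPP. ∎

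## 6 Instance $I'$ with Nearly Uniform Bounds

*Proof of Theorem 1.5.* Take an instance of $k$-facility location with load costs. Let it have $n$ clients, $p$ facilities and optimum $OPT$.

Guess the number $k'\le\min\{k,p\}$ of facilities used by an optimal solution. Guess also a number $\Omega>0$ with $OPT\le\Omega\le2\,OPT$. If $OPT=0$, take $\Omega$ below the smallest positive input number instead. Polynomially many guesses suffice, and we return the best feasible solution found.

Put $\eta=\epsilon\Omega/(6\gamma n)$. Truncate all distances at $W=(\gamma+2)\Omega$. Then move each facility to the end of its own pendant edge of length $\eta$. The facility sites are now at least $2\eta$ apart, and the diameter is at most $\delta=W+2\eta$. Choose polynomially bounded integers
$$B>p\delta/\eta,\qquad M>\max\{(nB+p)/\epsilon,\ \gamma B(\Omega/\eta+n+1)\}.$$

The instance $I'$ contains the following.

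- There are $B$ copies of each original client.
- Each facility site $i$ has $M$ local clients and an *idle* facility of size $M$ and cost 0.
- For each $1\le\ell\le n$ with $g_i(\ell)<\infty$, site $i$ has a facility of size $M+\ell B+1$ and cost $Bg_i(\ell)$.
- There are $k'$ extra clients at the first site.

All sizes lie in $[M,(1+\epsilon)M]$.

Consider a solution that opens exactly one facility per site. Describe it by a vector $\ell$, with $\ell_i=0$ when the idle facility is open. It is feasible exactly when
$$\sum_{i:\,\ell_i>0}(\ell_iB+1)=nB+k'.$$
Since $B>p$, this says that exactly $k'$ entries of $\ell$ are positive and that they sum to $n$.

Let $Cost(\ell)$ be the least cost of serving the original clients with loads $\ell$ in the modified metric, including the load costs. Let $Cost'(\ell)$ be the corresponding least cost in $I'$.

The optimal transportation cost in a metric is homogeneous and subadditive in the difference between supply and demand, and depends only on that difference. In $I'$ the local clients cancel. What remains is $B$ times the original difference, plus a vector that can be transported at cost at most $k'\delta\le B\eta$. Hence
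$$|Cost'(\ell)-B\cdot Cost(\ell)|\le B\eta.$$

The loads of an optimal solution have $Cost(\ell)\le OPT+n\eta$. So the assumed algorithm returns a solution to $I'$ of cost at most
$$\gamma B\big(OPT+(n+1)\eta\big)<M\eta.$$
This solution opens a facility at every site, since otherwise $M$ local clients would each travel at least $\eta$. There are fewer than $(p+1)M$ clients, so it opens exactly one per site. Its vector $\ell$ satisfies
$$Cost(\ell)\le\gamma\,OPT+\gamma(n+1)\eta+\eta\le\gamma\,OPT+\epsilon\Omega/2<W.$$
Thus an optimal assignment for $\ell$ uses no truncated distance. Its true cost is at most $(\gamma+\epsilon)OPT$. When $OPT=0$, that cost is below the smallest positive input number, and so it is zero. ∎

## 7 Conclusion and Future Work

With three store types, a constant violation of the bounds allows constant factors for both cost and delivery radius. Assuming Hypothesis 1.3 and NP ⊄ BPP, constant factors are impossible without violation. The hardness depends entirely on exactness. The instance of Section 4 has a solution of cost zero if one source may exceed its size by a factor of $1+1/(4n^2)$.

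Our lower bound needs non-uniform bounds, and it needs either both objectives together or a power $z>1$. It does not rule out a constant factor for total distance alone, or for the radius alone. By Theorem 1.5, the former would give a constant factor for $k$-median with non-uniform hard capacities, even if it handled only nearly uniform bounds. It would also be interesting to prove Theorem 1.4 assuming only P ≠ NP, and to decide whether it holds in the plane.
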